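# Nearly Quadratic Gaps for Random-Oracle Witness Encryption and NP-Hardness of Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberg and Kabanets (CCC 2025) proved that learning oracle circuits is NP-hard with an arbitrary polynomial gap in size. Their proof uses witness encryption relative to a highly structured oracle. We ask how much security remains when the oracle is essentially a table of random bits. For polynomial-size oracles that are statistically close to uniform, perfectly correct schemes, and adversaries limited only in their number of queries, we show:

- for every $\varepsilon>0$, unconditionally, SAT has witness encryption that encrypts and decrypts in time $T=\mathsf{poly}(n)$ and is secure against $T^{2-\varepsilon}$ queries;
- unless $\mathsf{NP}=\mathsf{coNP}$, no such scheme running in time $T$ is secure against $400T^2$ queries.

The construction rests on a secret sharing scheme for SAT with $M$ shares, dealt in time $M^{1+\varepsilon}$. A witness recovers the secret from $M^\varepsilon$ shares. If there is no witness, any $M^{1-\varepsilon}$ shares reveal nothing. We give a short, self-contained analysis of this scheme.

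The same scheme yields three unconditional results. For every $\varepsilon>0$, gap learning on $m$-bit examples is NP-hard for:

- boolean circuits of size $m$ versus $m^{2-\varepsilon}$, under a randomized reduction, improving the factor $m^{1/(\log\log m)^{O(1)}}$ of Goldberg and Kabanets to $m^{1-\varepsilon}$;
- circuits of size $m$ versus $m^{2-\varepsilon}$ with an exactly uniform random oracle, under a deterministic reduction;
- RAM programs of size and time $m^\varepsilon$ versus $m^{1-\varepsilon}$, under a deterministic reduction.

**Keywords and phrases** witness encryption, random oracles, PAC learning, NP-hardness, secret sharing

## 1 Introduction and Background

Witness encryption [7] lets a sender encrypt a bit to an NP statement. Any witness decrypts, and the bit stays hidden if the statement is false. A ciphertext labeled with its plaintext is also a training example. Goldberg and Kabanets [9] turned this observation into an equivalence between witness encryption and a form of NP-hardness of the Computational Gap Learning problem, CGL [1].

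They also proved unconditional hardness results of two kinds. In this work we study how far both can be taken.

### Learning with an oracle

The first kind gives an arbitrary polynomial gap, at the price of an oracle.

▶ **Theorem 1** ([9], building on [14]; informal). *For some efficiently samplable distribution of polynomial-size oracles and some polynomial $s$, it is NP-hard, for every constant $c$, to learn oracle circuits of size $s$ by oracle circuits of size $s^c$.*

The oracle distribution is designed to support the algebraic scheme of [7]. The security proof is information-theoretic: it limits the adversary's queries and advice, but not its running time.

A natural step toward removing the oracle is to remove its structure, since a table of independent random bits can at least heuristically be replaced by a hash function. This raises the question of what gap such a table can support.

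### Learning without an oracle

The second kind concerns ordinary circuits, and its gap is small.

▶ **Theorem 2** ([9], building on [12]). *For some polynomial $s$, it is NP-hard under randomized reductions to agnostically learn circuits of size $s(m)$ on $m$ inputs by circuits of size $s(m)\cdot m^{1/(\log\log m)^{O(1)}}$.*

This does not exclude a learner that returns hypotheses of size $s^{1.01}$. Goldberg and Kabanets also ask whether the tools behind such reductions can give new unconditional forms of witness encryption.

### 1.1 Our Results

#### Witness encryption from a random oracle

Our first result is that an unstructured oracle supports a nearly quadratic gap between the honest parties and the adversary.

▶ **Theorem 3.** *For every $\varepsilon>0$, there are a polynomially bounded $T(n)\ge n$ and an efficiently samplable distribution $D_n$ of $\mathsf{poly}(n)$-bit oracles, within statistical distance $2^{-n}$ of uniform, such that the following holds. SAT has a perfectly correct witness encryption scheme with respect to $D$ in which:*

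1. *encryption and decryption run in time $T$;*
2. *on unsatisfiable instances, every adversary making at most $T^{2-\varepsilon}$ queries has advantage at most $2^{-n}$, regardless of its running time.*

With an exactly uniform oracle, the same scheme is secure, and it is correct for all but a $2^{-n}$ fraction of oracles.

Our second result shows that the exponent $2$ cannot be improved in this model unless $\mathsf{NP}=\mathsf{coNP}$.

▶ **Theorem 4.** *Let $D_n$ be an efficiently samplable distribution of $\mathsf{poly}(n)$-bit oracles, within statistical distance $1/100$ of uniform. Suppose that $L\in\mathsf{NP}$ has a perfectly correct witness encryption scheme with respect to $D$, in which encryption makes $t_E$ queries and decryption makes $t_D$ queries.*

*If every adversary making $400\,t_Et_D$ queries has advantage at most $1/4$ on no-instances, then $L\in\mathsf{coNP}$.*

Thus, unless $\mathsf{NP}=\mathsf{coNP}$, a witness encryption scheme like the one behind Theorem 1 needs an oracle that is far from uniform.

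▶ Remark 5. Theorem 4 concerns adversaries with unlimited running time. Some restriction of this kind is needed, since a computationally secure scheme could ignore its oracle. Perfect correctness on the support of $D$ is the convention of [9], and our proof uses it. We do not prove the bound for schemes that may err on oracles in the support.

#### NP-hardness of learning with a nearly quadratic gap

Recall that $\mathsf{CGL}_{s_1}^{s_2}[\delta]$ asks whether a samplable distribution of labeled examples is fit exactly by a circuit of size $s_1$, or is predicted with advantage less than $\delta$ by every circuit of size $s_2$. A half-Levin reduction also converts each witness into a fitting circuit. See Section 2.

We first obtain a version of Theorem 1 for the uniform distribution $\mathcal U$ of oracles.

▶ **Theorem 6.** *For every $\varepsilon>0$ and inverse polynomial $\delta$, there is $\lambda(m)=O(\log m)$ such that SAT reduces to $\mathcal U\text{-oracle-}\mathsf{CGL}_m^{m^{2-\varepsilon}}[\delta,\lambda]$ under a deterministic polynomial-time half-Levin reduction.*

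If the reduction may use randomness, no oracle is needed.

▶ **Theorem 7.** *For every $\varepsilon>0$ and integer $a\ge1$, SAT reduces to*
$$\mathsf{CGL}_{m^a}^{\,m^{a+1-\varepsilon}}\big[2^{-m^{1-\varepsilon}}\big]$$
*under a randomized polynomial-time half-Levin reduction. The reduction never errs on satisfiable instances, and errs with probability at most $2^{-n}$ on the others.*

▶ **Corollary 8.** *For every $\varepsilon\in(0,1)$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm PAC learns $\mathsf{SIZE}[m]$ by $\mathsf{SIZE}[m^{2-\varepsilon}]$.*

#### Secret sharing for SAT

All of our constructions come from the following scheme.

▶ **Theorem 9.** *There is an absolute constant $c$ such that the following holds for every integer $k\ge4$ and all sufficiently large $n$. There is a power of two $q$, with $4n\le q\le n^{O(k)}$, and a randomized algorithm $\mathsf{Share}(x,b)$. Given an $n$-bit SAT instance $x$ and a bit $b$, it outputs $M=q^k$ shares of $q$ bits each, in time $q^{k+c}$. Moreover:*

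- ***Reconstruction:*** *From $x$ and a satisfying assignment, one can compute in time $q^c$ a set of bit positions, lying in at most $q$ shares, whose XOR always equals $b$.*
- ***Privacy:*** *If $x$ is unsatisfiable, the joint distribution of any $\Delta=q^{k-3}$ shares does not depend on $b$.*

An immediate consequence strengthens the hardness of learning RAM programs in [9, Corollary 14], where the reduction is randomized.

▶ **Corollary 10.** *For every $\varepsilon>0$, it is NP-hard under a deterministic polynomial-time reduction to distinguish the following cases, given a sampler of labeled $m$-bit examples:*

- *some RAM program of size and running time at most $m^\varepsilon$ always predicts the label;*
- *every algorithm reading at most $m^{1-\varepsilon}$ bits of the example predicts the label with probability exactly $1/2$.*

### 1.2 Related Work

**Idealized models.** Huang, Ilango, and Ren [14] constructed the oracle witness encryption used in Theorem 1. Barta, Ishai, Ostrovsky, and Wu [3] connected witness encryption in generic groups to hardness of approximation for codes. Hair and Sahai [11] recently obtained witness encryption for NP from prime-order generic groups. All of these oracles have algebraic structure. We know of no earlier classical scheme for NP with a polynomial security gap from a random oracle alone.

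Our quadratic threshold parallels the one for key agreement, where Merkle's puzzles [19] are optimal by Barak and Mahmoody [2], following Impagliazzo and Rudich [16]. Their lower bound does not directly imply Theorem 4. Security of witness encryption is required only on no-instances, where there is no honest receiver for an attacker to imitate. The closest lower bound we know is by Mahmoody, Mohammed, Nematihaji, Pass, and shelat [18], who derive $\mathsf{NP}=\mathsf{coNP}$ from perfectly correct black-box constructions of obfuscation.

**Codes and lattices.** The scheme of Theorem 9 is linear, so it is closely related to the inapproximability of coding problems. Polynomial and nearly optimal gaps for such problems were obtained in 2026. See in particular [22], which treats the Euclidean shortest vector problem and also derives generic-group witness encryption from a gap for codes. Viewed dually, our scheme imposes power-sum constraints on a sparse vector, an idea we owe to that line of work.

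We claim no priority for the inapproximability of codes. We need the gap together with a nearly linear-time dealer and an efficient map on witnesses, and we prove all three from scratch.

**Hardness of learning.** The use of secret sharing to prove hardness of learning is due to Hirahara [12]. Theorem 7 follows his plan, with a different sharing scheme and a moment calculation in place of the Nisan–Wigderson generator. Hirahara and Nanashima [13] obtain nearly optimal factors for programs, measured against the advice used by the sampler. Ilango [15] uses random oracles for the hardness of circuit minimization. Larger gaps than ours are known under obfuscation and proof complexity assumptions [8], and for monotone hypotheses under the randomized exponential time hypothesis [5].

### 1.3 Overview of Techniques

#### Proof of Theorem 9

Encode an assignment as a single element $z$ of an exponentially large field $K$. We first hide the secret in a tuple $U$ of random univariate polynomials over $K$. If $z$ encodes a witness, then $U(z)$ reveals the secret. If there is no witness, then $U \bmod A$ reveals nothing, for every nonzero polynomial $A$ of moderately large degree.

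We then store $U$ as the table of values, over a small subfield, of a random multivariate polynomial $G$ satisfying
$$G(Z,Z^h,\dots,Z^{h^{k-1}})=U(Z).$$
Any value $U(z)$ can be interpolated from the entries on one curve. On the other hand, every set of $\Delta$ entries lies on a low-degree hypersurface. The randomness in $G$ then ensures that these entries reveal only one residue $U\bmod A$.

Evaluation by this substitution and by subfield curves comes from the data structures of [17, 4]. Passing from a hypersurface to a univariate polynomial is the argument used for Parvaresh–Vardy codes [20, 10].

#### Proofs of Theorems 3, 6 and 7

Lock each of the $M$ shares with a password chosen from $M$ possibilities, as in Merkle's puzzles. Making all the locks costs about $M$. Opening the few that a witness needs also costs about $M$. An adversary must open $M^{1-\varepsilon}$ locks, which costs about $M^{2-\varepsilon}$. For ordinary circuits, we replace each lock by a random table that the hypothesis has to store.

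#### Proof of Theorem 4

Let an attacker query every oracle position that the encryptor is likely to have read. If the message is still uncertain, we obtain one background oracle and, for each message bit, many executions producing the same ciphertext. Each execution alters the background oracle, but no position is altered often.

These executions certify that the instance is false. A decryptor with few queries, run on the background oracle, would have to output both bits.

## 2 Preliminaries

We take SAT to be satisfiability of NAND circuits. Every NP relation reduces to it with an efficient map on witnesses. All statements concern sufficiently large input lengths $n$. Running time is measured on a random-access machine, circuit size counts non-input gates, and logarithms are base two.

We repeatedly use the following union bound. If each of $N$ successive events has probability at most $p$ conditioned on the past, then
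$$\Pr[\text{at least } j \text{ occur}]\le\binom Nj p^j\le\left(\frac{eNp}{j}\right)^j. \tag{1}$$

### 2.1 Witness Encryption

An oracle is a bit string, and a query reads one bit.

▶ **Definition 11** (Witness encryption with respect to $D$; cf. [14, 9]). *Let $D_n$ be a distribution of oracles. A scheme for $L\in\mathsf{NP}$ consists of a randomized polynomial-time oracle algorithm $\mathsf{Enc}$ and a deterministic polynomial-time oracle algorithm $\mathsf{Dec}$. It is* perfectly correct *if*
$$\mathsf{Dec}^O(\mathsf{Enc}^O(x,b),x,w)=b$$
*for every $x\in L$ of length $n$, witness $w$, bit $b$, choice of coins, and $O\in\mathrm{supp}(D_n)$.*

*The* advantage *of an adversary $\mathcal A$ on $x$ is*
$$\Pr[\mathcal A^O(x,\mathsf{Enc}^O(x,b))=b]-\tfrac12,$$
*where $O\sim D_n$ and $b$ is uniform. The adversary may depend on $x$ and has unlimited running time.*

Query bounds for honest algorithms are positive, polynomially bounded and efficiently computable, and they hold on every oracle.

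### 2.2 Learning Problems and Reductions

▶ **Definition 12** (CGL and oracle-CGL [1, 9]). *An instance of $\mathsf{CGL}_{s_1}^{s_2}[\delta]$ is a $\mathsf{poly}(m)$-size circuit $\mathcal E$ sampling pairs $(y,b)\in\{0,1\}^m\times\{0,1\}$.*

- *It is a yes-instance if some circuit of size at most $s_1(m)$ maps $y$ to $b$ with probability $1$.*
- *It is a no-instance if every circuit of size at most $s_2(m)$ does so with probability less than $1/2+\delta(m)$.*

*In $\mathcal U\text{-oracle-}\mathsf{CGL}_{s_1}^{s_2}[\delta,\lambda]$, the sampler and the circuits query an oracle of $2^{\lambda(m)}$ bits. In a yes-instance, one circuit must work for every oracle. In a no-instance, the second condition must hold for at least a $1-\delta(m)$ fraction of oracles.*

A reduction from SAT is *half-Levin* if a circuit certifying the yes-instance can be computed in polynomial time from $x$, any satisfying assignment, and the reduction's coins, if it has any. All our reductions have $m\ge n$.

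In oracle-CGL, a hypothesis may depend on the whole oracle. We handle this with presampling. A *$P$-bit-fixing source* is a random string that is fixed in at most $P$ positions and uniform elsewhere.

▶ **Lemma 13** ([6, Lemma 1]). *Let $O\in\{0,1\}^N$ be uniform, let $f:\{0,1\}^N\to\{0,1\}^S$, and let $\gamma>0$ and $P\in\mathbb N$. There are convex combinations $O_z$ of $P$-bit-fixing sources, one for each $z\in\{0,1\}^S$, such that every test $\mathcal T$ making $t<P$ queries satisfies*
$$\left|\Pr[\mathcal T^O(f(O))=1]-\Pr[\mathcal T^{O_{f(O)}}(f(O))=1]\right|\le\frac{(S+\log(1/\gamma))\,t}{P}+\gamma.$$

### 2.3 Finite Fields

Let $F=\mathbb F_q$, and let $K'$ be a finite extension. We use three standard facts about the trace $\mathrm{Tr}_{K'/F}$:

1. It is an $F$-linear map onto $F$.
2. If $\mathrm{Tr}_{K'/F}(\rho a)=0$ for all $\rho\in K'$, then $a=0$.
3. Its kernel is $\{a^q-a:a\in K'\}$.

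In characteristic two, a degree-$n$ extension of $F$ can be constructed deterministically in time $\mathsf{poly}(n,\log q)$ [21].

## 3 Proofs of Main Results

### 3.1 Secret sharing for SAT

Fix $k\ge4$. Let $g$ be the least power of two with $g\ge2kn$, and set
$$h=g^k,\qquad q=g^{k+1},\qquad d=h^{k-2},\qquad \Delta=q^{k-3}.$$
Then
$$2khn\le q\le h^2\qquad\text{and}\qquad\Delta<d. \tag{2}$$
The last inequality holds because $(k+1)(k-3)<k(k-2)$.

Let $F=\mathbb F_q$, and let $K=F(\omega)$ have degree $n$ over $F$. Fix $\tau\in K$ with $\mathrm{Tr}_{K/F}(\tau)=1$.

Put $\ell=(n+1)^2$. We index vectors of length $\ell$ by pairs $(i,j)$ with $0\le i,j\le n$, and write $\mathbf e$ for the unit vector at $(0,0)$.

#### 3.1.1 Encoding a witness by one field element

▶ **Lemma 14.** *Given $x$, one can compute in time $\mathsf{poly}(n,\log q)$ a matrix $B(Z)\in K[Z]^{r\times\ell}$, with $r=O(n)$ and entries of degree at most one, having the following properties.*

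1. *From a satisfying assignment one can compute, in time $\mathsf{poly}(n,\log q)$, an element $z\in K$ and a vector $W\in F^\ell$ with $W_{00}=1$ and $B(z)W=0$.*
2. *If $x$ is unsatisfiable, $z$ lies in any extension of $K$, and $W\in F^\ell$ satisfies $B(z)W=0$, then $W_{00}=0$.*

**Proof.** Use variables $w_1,\dots,w_n$ for the inputs and gates of $x$, adding dummy variables if needed. Then $x$ is satisfiable exactly when the following quadratic system has a solution over $F$:

- $w_i^2=w_i$ for every $i$;
- $w_o=1-w_iw_j$ for each gate $o$ with inputs $i,j$;
- $w_{\rm out}=1$.

The rows of $B(Z)W=0$ are:

- (a) these equations, with $w_iw_j$, $w_i$ and $1$ replaced by $W_{ij}$, $W_{0i}$ and $W_{00}$;
- (b) $W_{i0}=W_{0i}$ for $1\le i\le n$;
- (c) $Z\cdot W_{i0}=\sum_{j=1}^n\omega^{j-1}W_{ij}$ for $0\le i\le n$.

For the first property, extend the assignment to the gates, put $w_0=1$, and take $W_{ij}=w_iw_j$ and $z=\sum_{j\ge1}\omega^{j-1}w_j$.

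For the second, suppose $B(z)W=0$ and $W_{00}\ne0$. Scale so that $W_{00}=1$, and put $w_j=W_{0j}$. Row (c) with $i=0$ gives $z=\sum_{j\ge1}\omega^{j-1}w_j$. For $i\ge1$, rows (b) and (c) then give
$$\sum_{j=1}^n\omega^{j-1}w_iw_j=\sum_{j=1}^n\omega^{j-1}W_{ij}.$$
The elements $1,\omega,\dots,\omega^{n-1}$ are linearly independent over $F$, so $W_{ij}=w_iw_j$. By (a), $x$ is satisfiable. ◀

#### 3.1.2 Hiding the secret in univariate polynomials

Choose $R\in K[Z]^r$ and $R'\in K[Z]^\ell$ with independent, uniformly random entries of degree less than $d$. For a secret $b\in\{0,1\}$, define
$$U=b\tau\,\mathbf e+B(Z)^{\mathsf T}R+(R')^q-R'\ \in K[Z]^\ell, \tag{3}$$
where the $q$-th power is taken entry by entry. By (2), every entry has degree less than $qd\le h^k$.

▶ **Lemma 15.** *The tuple $U$ has the following properties.*

1. *For $(z,W)$ as in Lemma 14(1), we have $\mathrm{Tr}_{K/F}\langle W,U(z)\rangle=b$.*
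2. *If $x$ is unsatisfiable, then for every nonzero $A\in K[Z]$ of degree less than $d$, the distribution of $U\bmod A$ does not depend on $b$.*

**Proof.** For the first property, consider the terms of (3). The first contributes $bW_{00}=b$. The second contributes the trace of $\langle B(z)W,R(z)\rangle=0$. The rest contributes zero, because $W$ has entries in $F$ and every element $a^q-a$ has trace zero.

For the second property, we may assume that $A$ is nonconstant. Let $\mathcal R=K[Z]/(A)$. The residues of $R$ and $R'$ are independent and uniform. The map
$$\Phi:\mathcal R^r\times\mathcal R^\ell\to\mathcal R^\ell,\qquad\Phi(R,R')=B(Z)^{\mathsf T}R+(R')^q-R'$$
is $F$-linear. Hence $U\bmod A$ is uniform on the coset $b\tau\mathbf e+\mathrm{im}\,\Phi$. It suffices to show that $\tau\mathbf e\in\mathrm{im}\,\Phi$.

The map $\Phi$ acts separately on the factors in the Chinese remainder decomposition of $\mathcal R$. We may therefore assume that $A$ is a power of an irreducible polynomial $\pi$. Let $K'=K[Z]/(\pi)$, and let $z\in K'$ be the class of $Z$. Define $\theta:\mathcal R\to F$ by
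$$\theta(a)=\mathrm{Tr}_{K'/F}(a\bmod\pi).$$

*Step 1: every $a\in\ker\theta$ has the form $v^q-v$.* By the description of the kernel of the trace, there is $v_0\in\mathcal R$ such that $\mu=a-(v_0^q-v_0)$ is divisible by $\pi$. Thus $\mu$ is nilpotent. The finite sum $v_1=-\sum_{j\ge0}\mu^{q^j}$ satisfies $v_1^q-v_1=\mu$. Take $v=v_0+v_1$.

*Step 2: matching the traces.* Consider the $F$-subspace
$$\mathcal V=\{\mathrm{Tr}_{K'/F}(B(z)^{\mathsf T}\rho):\rho\in(K')^r\}\subseteq F^\ell.$$
A vector $W\in F^\ell$ is orthogonal to $\mathcal V$ exactly when $\mathrm{Tr}_{K'/F}\langle B(z)W,\rho\rangle=0$ for all $\rho$. This is equivalent to $B(z)W=0$. By Lemma 14(2), every such $W$ has $W_{00}=0$. Therefore $\mathbf e\in(\mathcal V^\perp)^\perp=\mathcal V$.

In particular, $\theta(\tau)\mathbf e\in\mathcal V$. Lifting the corresponding $\rho$ gives $R\in\mathcal R^r$ such that every entry of $\tau\mathbf e-B(Z)^{\mathsf T}R$ lies in $\ker\theta$. By Step 1, this vector equals $(R')^q-R'$ for some $R'$, as required. ◀

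#### 3.1.3 Storing a polynomial in a table

Let $\mathcal G$ be the space of polynomials in $K[Y_0,\dots,Y_{k-1}]$ of degree less than $2h$ in each variable. Write
$$G^*(Z)=G(Z,Z^h,\dots,Z^{h^{k-1}}).$$
The map $G\mapsto G^*$ respects sums and products. By base-$h$ expansion, it restricts to a bijection between polynomials of individual degree less than $h$ and univariate polynomials of degree less than $h^k$.

For $f\in K[Z]$ of degree less than $h^k$, a *random table for $f$* is the list $(G(y))_{y\in F^k}$, where $G$ is uniform in $\{G\in\mathcal G:G^*=f\}$.

▶ **Lemma 16.** *Random tables have the following properties.*

1. *A random table for $f$ can be sampled with $O(kq^{k+1})$ operations in $K$.*
2. *Given $z\in K$, one can compute in time $q^{O(1)}$ at most $q$ table positions, and a $K$-linear combination of their entries, that equals $f(z)$ for every $f$ and every table for $f$.*
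3. *For every $S\subseteq F^k$ with $|S|\le\Delta$, there is a nonzero $A\in K[Z]$ of degree less than $d$ such that the distribution of the entries in $S$ depends only on $f\bmod A$.*

**Proof.** *Sampling.* Group the $(2h)^k\le q^k$ monomials of $\mathcal G$ by their image under $*$. The condition $G^*=f$ prescribes the sum of the coefficients in each group. Choose all but one coefficient in each group at random, and solve for the last. Then evaluate $G$ on $F^k$ one variable at a time. Each of the $k$ rounds computes at most $q^k$ values, using $O(h)$ operations for each.

*Evaluation.* For $0\le i<k$, let $P_i\in F[X]$ be the polynomial of degree less than $n$ with $P_i(\omega)=z^{h^i}$. Put $P=(P_0,\dots,P_{k-1})$. By (2), $G(P(X))$ has degree less than $2khn\le q$. Let $(L_\alpha)_{\alpha\in F}$ be the Lagrange basis for the points of $F$. Then
$$f(z)=G(P(\omega))=\sum_{\alpha\in F}L_\alpha(\omega)\,G(P(\alpha)).$$
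Each $P(\alpha)$ lies in $F^k$, so it is a table position.

*Privacy.* There are $h^{k-2}=d>|S|$ monomials in $Y_0,\dots,Y_{k-3}$ of individual degree less than $h$. Hence some nonzero linear combination $Q$ of them vanishes on $S$. Put $A=Q^*$. It is nonzero and has degree less than $d$.

Suppose $f-f'=AH$, where $f$ and $f'$ have degree less than $h^k$. Then $\deg H<h^k$, so $H=\widetilde H^*$ for some $\widetilde H$ of individual degree less than $h$. The product $Q\widetilde H$ belongs to $\mathcal G$, vanishes on $S$, and has image $f-f'$. Adding it is therefore a bijection from $\{G\in\mathcal G:G^*=f'\}$ to $\{G\in\mathcal G:G^*=f\}$ that preserves all values on $S$. ◀

#### 3.1.4 Proofs of Theorem 9 and Corollary 10

**Proof of Theorem 9.** The algorithm $\mathsf{Share}(x,b)$ samples $U$ as in (3), and then samples an independent random table for each of its $\ell$ entries. Share $y\in F^k$ consists of the $\ell$ table entries at $y$. It has $\ell n\log q\le g^4\le q$ bits, and we pad it to $q$ bits.

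Since $q$ is a power of two, all field elements can be sampled exactly. Each operation in $K$ costs $\mathsf{poly}(n,\log q)$, and $(R')^q$ is computed coefficient by coefficient. By Lemma 16(1), the total time is $q^{k+O(1)}$. For large $n$, the constant in the exponent is independent of $k$.

Given a satisfying assignment, compute $(z,W)$ by Lemma 14. By Lemmas 15(1) and 16(2), the secret is an explicit $F$-linear function of at most $q$ shares. Compose this function with an $\mathbb F_2$-linear map $F\to\mathbb F_2$ that sends $1$ to $1$. This expresses $b$ as the XOR of a fixed set of bits in those shares.

Finally, suppose $x$ is unsatisfiable, and let $S$ be a set of at most $\Delta$ shares. The polynomial $A$ of Lemma 16(3) depends only on $S$. Conditioned on $U$, the distribution of these shares thus depends only on $U\bmod A$. By Lemma 15(2), it does not depend on $b$ once we average over $U$. ◀

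▶ Remark 17. Privacy also holds against an algorithm that reads $\Delta$ shares adaptively. After its coins are fixed, reaching a given leaf of its decision tree is an event about a fixed set of at most $\Delta$ shares.

**Proof of Corollary 10.** The sampler chooses a uniform label $b$ and outputs the concatenation of $\mathsf{Share}(x,b)$, which has length $m=q^{k+1}$. If $x$ is satisfiable, a program computes the label by XORing at most $q^2$ listed bits. Its size and time are $q^{O(1)}$. Otherwise, Remark 17 shows that reading $q^{k-3}$ bits gives no advantage. Take $k$ large in terms of $\varepsilon$. ◀

### 3.2 Witness encryption from a random oracle

We keep the parameters $q$, $M=q^k$ and $\Delta=q^{k-3}$ of Theorem 9. Let $u\ge2$ be a polynomially bounded power of two.

For each $i\in[M]$ and each *password* $\kappa\in[u]$, the oracle contains two $q$-bit strings, $\mathsf{tag}(i,\kappa)$ and $\mathsf{pad}(i,\kappa)$. Call the oracle *collision-free* if, for each $i$, its $u$ tags are distinct. A uniform oracle fails to be collision-free with probability at most $Mu^2 2^{-q}\le2^{-q/2}$.

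The distribution $D_n$ samples a uniform oracle and, if it is not collision-free, replaces it by a fixed collision-free one. The scheme is as follows.

> $\mathsf{Enc}^O(x,b)$ samples $(v_1,\dots,v_M)\leftarrow\mathsf{Share}(x,b)$ and independent uniform passwords $\kappa_1,\dots,\kappa_M$. It outputs the pairs $\big(\mathsf{tag}(i,\kappa_i),\ \mathsf{pad}(i,\kappa_i)\oplus v_i\big)$ for $i\in[M]$.
>
> $\mathsf{Dec}^O$ uses its witness to determine the at most $q$ shares it needs. For each of them, it tries all passwords until the tag matches, and removes the pad. It then reconstructs $b$.

▶ **Lemma 18.** *This scheme is perfectly correct with respect to $D$. For an absolute constant $c'$, encryption takes time $q^{k+c'}$ and decryption takes time $uq^{c'}$. If $x$ is unsatisfiable and the oracle is uniform, every adversary making at most $\Delta u/16$ queries has advantage at most $2^{-\Delta}$.*

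**Proof.** On a collision-free oracle, each tag determines its password. Correctness and the running times then follow from Theorem 9.

For security, call a query to any bit of block $(i,\kappa)$ a *guess* at $i$. It is a *hit* if $\kappa=\kappa_i$. We give the adversary the whole block and tell it whether it has hit. We may assume that it never repeats a guess.

Under a uniform oracle, the ciphertext is uniform and independent of the passwords and shares. We may therefore sample it first, answer misses with fresh random blocks, and compute the answer to a hit at $i$ from the ciphertext and $v_i$. This simulation reads one share per hit. By Remark 17, if we stop it just before hit number $\Delta+1$, its view is independent of $b$. So the advantage is at most the probability of more than $\Delta$ hits.

Let $t=\Delta u/16$. Call a guess at $i$ *late* if at least $u/2$ guesses at $i$ precede it, and *early* otherwise. There are at most $2t/u=\Delta/8$ late hits.

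Until it is hit, a password is uniform among the values not yet guessed. Hence each early guess hits with conditional probability at most $2/u$. By (1), the probability of at least $7\Delta/8$ early hits is at most
$$\left(\frac{e\cdot\Delta/8}{7\Delta/8}\right)^{7\Delta/8}=(e/7)^{7\Delta/8}\le2^{-\Delta}.\qquad◀$$

**Proof of Theorem 3.** Take $u=M$ and $T=q^{k+c'}$. The query bound in Lemma 18 is $q^{2k-3}/16$, which is at least $T^{2-\varepsilon}$ when $\varepsilon(k+c')\ge2c'+4$. The distribution $D_n$ is within $2^{-q/2}$ of uniform, so the advantage under $D_n$ is at most $2^{-\Delta}+2^{-q/2}\le2^{-n}$. ◀

For every choice of $u$, the security in Lemma 18 is within a factor $q^{O(1)}$ of the product of the two running times. Thus the product $t_Et_D$ in Theorem 4 is nearly attained for unbalanced schemes as well.

### 3.3 A quadratic limit

We prove a statement about arbitrary samplers of labeled examples. Theorem 4 is the special case in which the sampler picks a uniform bit $b$ and outputs $(\mathsf{Enc}^O(x,b),b)$.

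▶ **Theorem 19.** *Let $D_n$ be a polynomial-time samplable distribution on $\{0,1\}^N$, with $N=\mathsf{poly}(n)$, within statistical distance $1/100$ of uniform. Let $\mathcal E^O(x)$ be a polynomial-time sampler of pairs $(y,b)$ that makes at most $t_E$ queries. Suppose the following hold for all sufficiently long $x$, where $n=|x|$.*

1. *If $x\in L$, there is a deterministic algorithm $C$ making at most $t_D$ queries such that $C^O(y)=b$ for every $O\in\mathrm{supp}(D_n)$ and every possible output $(y,b)$ of $\mathcal E^O(x)$.*
2. *If $x\notin L$, every algorithm making at most $400\,t_Et_D$ queries predicts $b$ from $y$ with probability at most $3/4$, for $O\sim D_n$.*

*Then $L\in\mathsf{coNP}$.*

**Proof.** Let $j_0=\lceil2\log N\rceil+2$ and $J=t_Dj_0$. A *certificate* for $x$ consists of a string $y$, a background oracle $O_0\in\{0,1\}^N$, and, for each $b\in\{0,1\}$, a list of $J$ oracles such that:

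- each listed oracle $O$ is in $\mathrm{supp}(D_n)$, and $(y,b)$ is a possible output of $\mathcal E^O(x)$;
- at each of the $N$ positions, fewer than $j_0$ members of the list differ from $O_0$.

The certificate includes the coins of the two samplers that witness the first condition. It has polynomial length and can be checked in polynomial time.

**No certificate exists if $x\in L$.** Run $C^{O_0}(y)$, which reads at most $t_D$ positions. In each list, fewer than $t_Dj_0=J$ members differ from $O_0$ on any of these positions. So the list for $b$ contains an oracle $O$ with $C^{O_0}(y)=C^O(y)=b$. This cannot hold for both values of $b$.

**A certificate exists if $x\notin L$.** Let $O$ be uniform, and run $\mathcal E^O(x)$ with coins $\rho$ to obtain $(y,b)$. Let $\alpha$ be the partial oracle consisting of its queries and their answers. Put $\eta=1/(40t_D)$.

Consider the following deterministic attacker, who receives $y$ and records her queries and their answers in a partial oracle $\beta$.

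> While some position $i\notin\mathrm{dom}\,\beta$ satisfies $\Pr[i\in\mathrm{dom}\,\alpha\mid y,\beta]\ge\eta$, query the first such position. Then output the more likely value of $b$ given the final view $V=(y,\beta)$.

Each of her queries lies in $\mathrm{dom}\,\alpha$ with conditional probability at least $\eta$, and at most $t_E$ of them can do so. Her expected number of queries is therefore at most $t_E/\eta=40t_Et_D$.

By Markov's inequality, stopping her after $400t_Et_D$ queries reduces her success probability by at most $1/10$. Replacing the uniform oracle by $D_n$ reduces it by at most $1/100$. By the second hypothesis, her error probability before these changes satisfies
$$\mathbb E_V\Big[\min_{b_0\in\{0,1\}}\Pr[b=b_0\mid V]\Big]\ge\frac14-\frac1{10}-\frac1{100}=0.14. \tag{4}$$

Now let $O_0$ be a uniformly random extension of $\beta$, independent of $(\rho,\alpha)$ given $V$. Let $O'$ be $O_0$ overwritten by $\alpha$.

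A possible value of $(V,\rho,\alpha)$ occurs exactly when the coins are $\rho$ and the oracle extends $\alpha\cup\beta$. Conditioned on this value, both $O$ and $O'$ are uniform extensions of $\alpha\cup\beta$. Hence $O'$ is uniformly distributed, and $\mathcal E^{O'}(x;\rho)=(y,b)$. In particular, the event $\Gamma=\{O'\in\mathrm{supp}(D_n)\}$ has probability at least $0.99$.

We claim that some value of $(V,O_0)$ satisfies
$$\Pr[b=b_0\text{ and }\Gamma\mid V,O_0]\ge\frac1{10}\qquad\text{for both }b_0\in\{0,1\}. \tag{5}$$
Suppose not. Since $O_0$ is independent of $b$ given $V$, every $(V,O_0)$ would satisfy
$$\min_{b_0}\Pr[b=b_0\mid V]\le\frac1{10}+\Pr[\neg\Gamma\mid V,O_0].$$
Averaging would bound the left side of (4) by $0.11$, a contradiction.

Fix $(V,O_0)$ as in (5), which also fixes $y$. The oracle $O'$ can differ from $O_0$ only on $\mathrm{dom}\,\alpha\setminus\mathrm{dom}\,\beta$. Because the attacker has stopped, each position differs with probability less than $\eta$. After conditioning further on $b=b_0$ and $\Gamma$, this probability is at most $10\eta=1/(4t_D)$.

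Draw $J$ independent copies of $(O',\rho)$ from this conditional distribution. By (1), a given position differs in at least $j_0$ copies with probability at most $(e/4)^{j_0}<1/N$. By a union bound over positions, a valid list exists for $b_0$. Doing this for both values of $b_0$ gives a certificate. ◀

### 3.4 NP-hardness of learning

#### 3.4.1 Proof of Theorem 6

**Proof.** Use the scheme of Section 3.2 with $u=M$, and set $m=q^{k+3}$. Choose $k$ with $\varepsilon(k+3)\ge10$, so that
$$m^{2-\varepsilon}\le q^{2k-4}\le\Delta M/16.$$

The oracle consists of $\Sigma$ copies $O_\sigma$ of the scheme's oracle. Here $\Sigma=\mathsf{poly}(m)$ is a power of two fixed below, so $\lambda=O(\log m)$. The reduction outputs the following sampler.

> Choose $b\in\{0,1\}$ and $\sigma\in[\Sigma]$ uniformly, and read all of $O_\sigma$. If it is collision-free, let $y=(0,\sigma,\mathsf{Enc}^{O_\sigma}(x,b))$. Otherwise, let $y=(1,b)$. Pad $y$ to $m$ bits and output $(y,b)$.

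**Completeness.** Given a witness, build a circuit that reads $b$ directly if the first bit is $1$, and decrypts otherwise. The shares it needs lie at fixed input positions. For each of at most $q$ shares and each of $M$ passwords, it reads $2q$ oracle bits, compares the tag, and selects the pad if the tag matches.

Its size is $O(q^2M\lambda)\le m$, even if an oracle gate costs $\lambda$. It is correct for every oracle and can be constructed in polynomial time.

**Soundness.** Let $x$ be unsatisfiable. For each oracle $O$, let $f(O)$ describe a best predictor of size at most $m^{2-\varepsilon}$, using $S=m^3$ bits. Let $\mathrm{adv}(O)\ge0$ be its advantage.

Consider the test that runs the sampler and checks this predictor's answer. It makes at most $2qM^2+m^{2-\varepsilon}\le m^2$ queries. Put $\gamma=\delta(m)^2/8$, and apply Lemma 13 with
$$P=\left\lceil(S+\log(1/\gamma))\,m^2/\gamma\right\rceil.$$
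Take $\Sigma\ge P/\gamma$. Passing to bit-fixing sources changes the acceptance probability by at most $2\gamma$.

Fix the predictor and one $P$-bit-fixing source. With probability at least $1-\gamma$, the copy $O_\sigma$ contains no fixed bit. It is then uniform and independent of all the other copies. By Lemma 18 and the collision bound, the predictor's advantage in this case is at most $2^{-\Delta}+2^{-q/2}\le\gamma$.

Altogether, $\mathbb E_O[\mathrm{adv}(O)]\le4\gamma=\delta^2/2$. By Markov's inequality, $\mathrm{adv}(O)<\delta$ for at least a $1-\delta$ fraction of oracles. ◀

#### 3.4.2 Proofs of Theorem 7 and Corollary 8

Let $u\ge M$ be a power of two. For a table $f:[M]\times[u]\to\{0,1\}^q$, define the sampler $\mathcal E_f$ as follows.

> Choose a uniform bit $b$, shares $(v_1,\dots,v_M)\leftarrow\mathsf{Share}(x,b)$, and a uniform $j\in[u]^M$. Output the example $\big(j,\ (v_i\oplus f(i,j_i))_{i\in[M]}\big)$ with label $b$.

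The next lemma gives a tail bound strong enough for a union bound over circuits.

▶ **Lemma 20.** *Let $x$ be unsatisfiable, and let $C$ be any fixed boolean function of the example. Over a uniformly random table $f$,*
$$\Pr_f\left[\Pr_{(y,b)\sim\mathcal E_f}[C(y)=b]\ge\frac12+2^{-\Delta/2}\right]\le2^{-\Delta^2u/(64M)}.$$

**Proof.** For $j\in[u]^M$ and a tuple of masks $\xi\in(\{0,1\}^q)^M$, define
$$\varphi(j,\xi)=\mathbb E_{b,v}\big[(-1)^{C(j,\,v\oplus\xi)+b}\big]\in[-1,1].$$
Suppose we fix $j$ and at most $\Delta$ of the masks, and choose the other masks uniformly. By privacy, $v\oplus\xi$ is then independent of $b$. So the average of $\varphi(j,\xi)$ over the unfixed masks is zero.

Write $f(j)=(f(i,j_i))_{i\in[M]}$ and $X(f)=\mathbb E_j[\varphi(j,f(j))]$. The success probability of $C$ is $(1+X(f))/2$. Let $t=\Delta u/(32M)$, which is an even integer. For independent uniform $j^1,\dots,j^t\in[u]^M$,
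$$\mathbb E_f[X(f)^t]=\mathbb E_{j^1,\dots,j^t}\,\mathbb E_f\prod_{s=1}^t\varphi(j^s,f(j^s)).$$

Call a pair $(s,i)$ *shared* if $j_i^s=j_i^{s'}$ for some $s'\ne s$. Call it a *repeat* if this holds for some $s'<s$.

Suppose some $s$ has at most $\Delta$ shared pairs. Its remaining table entries occur in no other factor. Averaging over those entries first shows that the inner expectation is zero.

Otherwise, there are more than $t\Delta$ shared pairs in total, and at least half of them are repeats. Expose the $tM$ indices in increasing order of $s$. Each is a repeat with conditional probability at most $t/u$. Since $|\varphi|\le1$, inequality (1) gives
$$\mathbb E_f[X(f)^t]\le\left(\frac{2eMt}{\Delta u}\right)^{t\Delta/2}=(e/16)^{t\Delta/2}\le2^{-t\Delta}.$$
By Markov's inequality,
$$\Pr_f\big[|X(f)|\ge2^{-\Delta/2}\big]\le2^{-t\Delta/2}=2^{-\Delta^2u/(64M)},$$
which implies the lemma. ◀

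**Proof of Theorem 7.** Choose $k$ with $\varepsilon(k+2)\ge11$, and put
$$m=q^{k+2},\qquad u=m^a/q^2\ge M.$$
The reduction samples $f$ and outputs a circuit for $\mathcal E_f$. This circuit has size $\mathsf{poly}(m)$. Its examples have $M(\log u+q)\le m$ bits, and we pad them to length $m$.

**Completeness.** A witness specifies at most $q^2$ bits, in at most $q$ shares, whose XOR is $b$. The hypothesis XORs the corresponding bits of the example. For each share $i$ involved, it also adds the XOR of the corresponding bits of $f(i,j_i)$.

This correction is a boolean function of the $\log u$ bits of $j_i$, so it has a circuit of size $O(u)$. The total size is $O(qu+q^2)\le m^a$. The hypothesis is always correct, and can be built in polynomial time from $x$, the witness, and $f$.

**Soundness.** Let $s_2=uq^{k-7}=m^aq^{k-9}$. By our choice of $k$, we have $q^{k-9}\ge m^{1-\varepsilon}$. Hence $s_2\ge m^{a+1-\varepsilon}$ and $\Delta/2\ge m^{1-\varepsilon}$.

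We may assume $\varepsilon<1$, so that $s_2\ge m$. There are then $2^{O(s_2\log s_2)}$ circuits of size at most $s_2$. By Lemma 20, each has advantage at least $2^{-\Delta/2}$ with probability at most
$$2^{-\Delta^2u/(64M)}=2^{-qs_2/64}.$$
Since $\log s_2=O(\log q)$, a union bound shows that the output is a no-instance except with probability $2^{-n}$. ◀

**Proof of Corollary 8.** Apply Theorem 7 with $a=1$. Run the learner on the resulting distribution with error and confidence parameters $1/10$, stopping it at its time bound. Accept if it returns a circuit of size at most $m^{2-\varepsilon}$ that is correct on at least three quarters of $n$ fresh examples.

On a satisfiable instance, the examples are labeled by a circuit of size $m$, so we accept with probability at least $9/10-o(1)$. On an unsatisfiable instance, we accept with probability $o(1)$. ◀

## 4 Concluding Remarks

For perfectly correct schemes with a nearly uniform oracle of polynomial size, the best exponent of information-theoretic security for witness encryption is $2$, assuming $\mathsf{NP}\ne\mathsf{coNP}$. The construction that approaches this exponent also gives a nearly quadratic gap for learning ordinary circuits. We leave three questions open.

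First, does the quadratic limit hold when decryption may err on oracles in the support? Our certificate trusts every execution that it lists, so even rare errors could be used to forge one.

Second, Theorem 19 charges for the sampler's queries. A reduction to oracle-CGL may use a sampler that reads far more of the oracle than the hypothesis does. The sampler in Theorem 6 does so, although only to obtain perfect completeness. Can such samplers give an arbitrary polynomial gap with a uniform oracle?

Finally, is it NP-hard to learn $\mathsf{SIZE}[m]$ by $\mathsf{SIZE}[m^{2+\varepsilon}]$? The proof of Theorem 7 uses only the description length of a hypothesis. We expect that passing the exponent $2$ will require using its running time as well.
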